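# Solvability of monotone tensor complementarity problems: Linear criteria and optimal growth exponents

Claude

*Autonomous unpublished manuscript*

**Abstract** Zhang, Sun and Luan proved that a tensor complementarity problem that is monotone on the nonnegative orthant has a nonempty and compact solution set, provided that it is feasible for every constant vector $q$. For tensors of order $m\ge3$, we keep their monotonicity assumption, drop the feasibility assumption and treat each $q$ separately. The closure of the set of solvable vectors $q$ is an explicit polyhedral cone. Linear inequalities determine when the solution set is nonempty and compact, which relatively open faces of the cone consist of solvable vectors, and when the set of solvable vectors is closed. Every nonempty solution set is the sum of a polyhedral cone and a compact set. We bound the compact part explicitly, with exponent $1+\frac1{(m-1)(m-2)}$ in a condition number of $q$, and this exponent is optimal in every dimension $n\ge3$. The bound yields two necessary and sufficient conditions for solvability. We also show that feasibility for a single $q$ implies solvability when $n\le2$, and that this implication fails for every $m\ge3$ and $n\ge3$.

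**Keywords** tensor complementarity problem, monotone, solvability, polyhedral cone, solution bound

**MSC(2020)** 90C33, 15A69, 47H05

## 1 Introduction

Given a real tensor $\mathcal A$ of order $m$ and dimension $n$ and a vector $q\in\mathbb R^n$, the tensor complementarity problem TCP$(\mathcal A,q)$ asks for a vector $x$ with
$$x\ge0,\qquad \mathcal Ax^{m-1}+q\ge0,\qquad x^{\mathrm T}(\mathcal Ax^{m-1}+q)=0. \tag{1.1}$$
We write $\mathrm{SOL}(\mathcal A,q)$ for its solution set and refer to [10] for a survey. The problem is called monotone if $\mathcal Ax^{m-1}$ is monotone on $\mathbb R^n_+$. A feasible monotone linear complementarity problem is solvable [4], but Megiddo [12] showed that a feasible monotone nonlinear complementarity problem (NCP) need not be. It is natural to ask how much of the linear theory survives for tensors.

Zhang, Sun and Luan [18, Theorem 3.8] proved that a monotone TCP has a nonempty and compact solution set if it is feasible for *every* $q$. For an individual $q$, two general results are available. First, a continuous monotone NCP has a nonempty and compact solution set exactly when it is strictly feasible (see Moré [13] and [5, Theorem 2.4.4]). Second, for a copositive tensor the solution set is nonempty and compact when $q$ is interior to the dual cone of $\mathrm{SOL}(\mathcal A,0)$. This is due to Gowda and Pang [7] and Gowda [6]; related results and extensions appear in [8, 9, 11, 17].

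Both conditions involve systems of polynomial inequalities, and neither covers the boundary of the dual cone. Gowda [6, Corollary 7.3] reaches the boundary by assuming that the set of solvable $q$ is closed. Explicit solution bounds, such as those of [16], concern tensors with $\mathrm{SOL}(\mathcal A,0)=\{0\}$.

We study monotone TCPs of order $m\ge3$ without any of these assumptions. Let $B$ and $b$ be the averages over $[0,1]^n$ of the symmetrized Jacobian of $\mathcal Ax^{m-1}$ and of $\mathcal Ax^{m-1}$ itself. Our contributions are the following.

- **Linear criteria** (Theorem 5.1). The solution set is nonempty and compact if and only if $Bp+q>0$ for some $p\in\mathbb R^n$. The closure of the set of solvable $q$ is the polyhedral cone $K=\mathbb R^n_++\operatorname{range}B$. The problem is solvable whenever $q+\tau b\in K$ for some $\tau>0$, and no weaker condition depending only on the face of $K$ suffices. The set of solvable $q$ is closed if and only if $b\in K$.
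- **A solution bound** (Theorem 4.3). Every nonempty solution set is a compact set plus an explicit polyhedral cone. We bound the compact part with exponent $1+\frac1{(m-1)(m-2)}$ in a condition number of $q$. The exponent does not depend on $n$ and is optimal for $n\ge3$.
- **Exact criteria for every $q$** (Theorem 5.3 and Corollary 5.4). Solvability is equivalent to the feasibility of one point, obtained from a variational inequality on an explicit box. If $q\in K$ is unsolvable, the least norm of a solution under $\varepsilon$-perturbations of $q$ grows at a rate between $\varepsilon^{-(m-2)/(m-1)}$ and $\varepsilon^{-1-1/((m-1)(m-2))}$. Both rates occur for $n\ge3$.
- **Feasibility for one $q$** (Theorem 5.5 and Example 6.1). It implies solvability for all monotone tensors of order $m$ and dimension $n$ if and only if $n\le2$.

Several ideas come from convex polynomial optimization. The fact that a polynomial bounded on a ray is constant there is a standard tool for Frank–Wolfe type theorems [2]. Slot, Steurer and Wiedmer [15] use the common kernel of the Hessians, together with a curvature estimate from [1], to bound minimizers of polynomials convex on $\mathbb R^n$. Our matrix $B$ and Lemma 4.1 play similar roles. In that setting the gradient is constant along the common kernel. Here the map can grow linearly along it, and controlling this growth is the main task. Our examples adapt the degenerate constraint behind Megiddo's example [12].

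Section 2 fixes the notation and recalls known results. Section 3 analyzes the homogeneous problem, Section 4 bounds the solutions, and Section 5 proves the solvability criteria. Section 6 contains examples showing optimality, and Section 7 concludes.

## 2 Preliminaries

Let $\mathbb R^{[m,n]}$ be the space of real tensors $\mathcal A=(a_{i_1\cdots i_m})$ of order $m$ and dimension $n$. Throughout, $m\ge3$ and
$$d=m-1,\qquad \gamma=1-\frac1d,\qquad \beta=1+\frac1{d(d-1)}.$$
We write $\|\cdot\|$ for the Euclidean norm, $e$ for the all-ones vector, $e^i$ for the $i$-th unit vector and $x_+=\max\{x,0\}$. Put $P(x)=\mathcal Ax^{m-1}$, that is,
$$P_i(x)=\sum_{i_2,\dots,i_m=1}^n a_{ii_2\cdots i_m}x_{i_2}\cdots x_{i_m}.$$
With $\|\mathcal A\|_F$ the Frobenius norm, set
$$\alpha=\max\{1,\|\mathcal A\|_F\},\qquad \kappa=2^{m+1}d^2n^{d/2}\alpha .$$
Then $\|P(x)\|\le\alpha\|x\|^d$. A point is *feasible* if it satisfies the two inequalities in (1.1). Let $D=\{q:\mathrm{SOL}(\mathcal A,q)\ne\emptyset\}$. Homogeneity gives
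$$\mathrm{SOL}(\mathcal A,s^dq)=s\,\mathrm{SOL}(\mathcal A,q),\qquad s>0. \tag{2.1}$$

**Definition 2.1** (see [18])**.** The tensor $\mathcal A$ is *strictly positive semidefinite on* $\mathbb R^n_+$ if $(x-y)^{\mathrm T}(P(x)-P(y))\ge0$ for all $x,y\ge0$. For brevity, we call such a tensor *monotone*.

A monotone tensor is copositive, i.e., $x^{\mathrm T}P(x)\ge0$ for $x\ge0$. If $JP$ denotes the Jacobian of $P$, then $H(x)=\frac12(JP(x)+JP(x)^{\mathrm T})$ is positive semidefinite for all $x\ge0$ exactly when $\mathcal A$ is monotone.

**Definition 2.2.** For a monotone tensor $\mathcal A$, let
$$B=\int_{[0,1]^n}H(x)\,dx,\qquad b=\int_{[0,1]^n}P(x)\,dx,$$
$$S=\{u\ge0:Bu=0\},\qquad S_q=\{u\in S:q^{\mathrm T}u=0\},$$
$$K=\{q:Bp+q\ge0\text{ for some }p\in\mathbb R^n\}.$$

The matrix $B$ is symmetric and positive semidefinite. Both $B$ and $b$ are obtained by integrating monomials, so for a rational tensor they are rational and computable in polynomial time.

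Let $u^1,\dots,u^N$ be the unit vectors on the extreme rays of the polyhedral cone $S$, with $N=0$ if $S=\{0\}$. By Farkas' lemma, $K$ is the dual cone of $S$. Hence
$$K=\{q:q^{\mathrm T}u^j\ge0\ \ \forall j\},\qquad \operatorname{int}K=\{q:q^{\mathrm T}u^j>0\ \ \forall j\}. \tag{2.2}$$
Since $e^{\mathrm T}u^j\ge1$, we have $q\in\operatorname{int}K$ if and only if $q-\varepsilon e\in K$ for some $\varepsilon>0$. Equivalently, $Bp+q>0$ for some $p$.

The first result below is the theorem that we improve. The other two are used in the proofs.

**Theorem 2.3** (see [18, Lemma 3.6 and Theorem 3.8])**.** *Let $\mathcal A$ be monotone. Suppose that $P(v)>0$ for some $v\ge0$, or equivalently that* TCP$(\mathcal A,q)$ *is feasible for all $q$. Then $\mathrm{SOL}(\mathcal A,q)$ is nonempty and compact for all $q$.*

**Theorem 2.4** (see [7] and [6, Corollary 7.3])**.** *If $\mathcal A$ is copositive and $q$ is interior to the dual cone of $\mathrm{SOL}(\mathcal A,0)$, then $\mathrm{SOL}(\mathcal A,q)$ is nonempty and compact.*

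**Lemma 2.5** (Markov's inequality, rescaled; see [3])**.** *If $\varphi$ is a real polynomial of degree at most $d$ and $T>0$, then*
$$|\varphi'(0)|\le\frac{d^2}{T}\Big(\max_{[0,T]}\varphi-\min_{[0,T]}\varphi\Big).$$

## 3 The homogeneous problem

In this section, we show that $\mathrm{SOL}(\mathcal A,0)=S$ and describe $P$ along $S$. In Sections 3–5, $\mathcal A$ is always a monotone tensor of order $m\ge3$. For $u\in\mathbb R^n$, define
$$g_u(x)=-u^{\mathrm T}P(x).$$
This is a form of degree $d$ in $x$, and it is linear in $u$.

**Lemma 3.1.** *Let $u\ge0$. If $u^{\mathrm T}P(u)=0$, then $P(u)\le0$. Moreover, the following are equivalent:*

(a) $u\in\mathrm{SOL}(\mathcal A,0)$;

(b) $P(u)=0$;

(c) $g_u\ge0$ *on* $\mathbb R^n_+$;

(d) $u\in S$.

*When they hold,*
$$P(x+tu)=P(x)+t\nabla g_u(x),\qquad x\in\mathbb R^n,\ t\in\mathbb R. \tag{3.1}$$

*Proof.* Suppose that $u^{\mathrm T}P(u)=0$. For $x\ge0$ and $t>0$, monotonicity at the pair $x,tu$ gives
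$$t^dx^{\mathrm T}P(u)+t\,u^{\mathrm T}P(x)\le x^{\mathrm T}P(x). \tag{3.2}$$
Divide by $t^d$ and let $t\to\infty$. Since $d\ge2$, we get $x^{\mathrm T}P(u)\le0$ for all $x\ge0$, so $P(u)\le0$. This also proves (a)$\Rightarrow$(b).

(b)$\Rightarrow$(c). Put $P(u)=0$ in (3.2) and let $t\to\infty$.

(c)$\Rightarrow$(d). For $x\ge0$, the polynomial $t\mapsto u^{\mathrm T}P(x+tu)$ is nondecreasing and nonpositive on $[0,\infty)$, so it is constant. Its derivative at zero is $u^{\mathrm T}H(x)u$. Thus $u^{\mathrm T}Bu=0$, and hence $Bu=0$.

(d)$\Rightarrow$(a). The continuous nonnegative function $u^{\mathrm T}H(x)u$ has integral zero over $[0,1]^n$. Therefore $H(x)u=0$ on the cube and, being a polynomial identity, on $\mathbb R^n$. It follows that
$$JP(x)u=-JP(x)^{\mathrm T}u=\nabla g_u(x),\qquad u^{\mathrm T}\nabla g_u(x)=u^{\mathrm T}H(x)u=0.$$
By the second identity, $g_u$ is invariant under translation along $u$, and so is $\nabla g_u$. Integrating the first identity along $u$ gives (3.1). Taking $x=0$ and $t=1$ gives $P(u)=\nabla g_u(0)=0$, because $d\ge2$. □

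For $u\in S$, the number $-b^{\mathrm T}u$ is the integral of the nonnegative polynomial $g_u$ over the cube. Thus
$$b^{\mathrm T}u\le0\quad(u\in S),\qquad\text{with equality if and only if }g_u\equiv0. \tag{3.3}$$

**Lemma 3.2.** *Let $u\in S$ and $g=g_u$.*

(a) *If $z\ge0$ and $g(z)=0$, then $g(x+tz)=g(x)$ for all $x\in\mathbb R^n$ and $t\in\mathbb R$. In particular, $z^{\mathrm T}\nabla g\equiv0$ and $\nabla g(z)=0$. This applies to every $z\in S$.*

(b) *If $\|u\|=1$, then $\|\nabla g(x)\|\le\kappa\,g(x)^\gamma$ for all $x\ge0$.*

*Proof.* By (3.1), $\nabla g(x)=\lim_{t\to\infty}P(x+tu)/t$. Hence $\nabla g$ is monotone on $\mathbb R^n_+$, and $g$ is convex there. For $x,z\ge0$ and $t\ge0$, this gives
$$0\le g(x+tz)\le\tfrac12g(2x)+\tfrac12g(2tz)=2^{d-1}\big(g(x)+t^dg(z)\big). \tag{3.4}$$

(a) If $g(z)=0$ and $x\ge0$, the polynomial $t\mapsto g(x+tz)$ is bounded on $[0,\infty)$, hence constant. The resulting polynomial identity extends to all $x$. Differentiation gives $z^{\mathrm T}\nabla g\equiv0$ and $\nabla g(z)=\nabla g(0)=0$. If $z\in S$, then $P(z)=0$, so $g(z)=0$.

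(b) Apply (3.4) with $z=e^i$, noting that $g(e^i)\le\alpha$. Lemma 2.5 gives
$$|\partial_ig(x)|\le2^{d-1}d^2\,\frac{g(x)+\alpha T^d}{T}\qquad\text{for all }T>0.$$
Take $T=g(x)^{1/d}$, or let $T\to0$ if $g(x)=0$. Then $|\partial_ig(x)|\le2^dd^2\alpha\,g(x)^\gamma$ for every $i$, which proves (b). □

**Lemma 3.3.** *Let $x$ be feasible for* TCP$(\mathcal A,q)$. *Then $q\in K$, and $g_u(x)=0$ for all $u\in S_q$. If $x$ is a solution, then so is every nonnegative vector $x+tu$ with $u\in S_q$ and $t\in\mathbb R$.*

*Proof.* For $u\in S$, feasibility and Lemma 3.1 give $q^{\mathrm T}u\ge g_u(x)\ge0$. This proves the first two claims. For $u\in S_q$, Lemma 3.2(a) gives $\nabla g_u(x)=0$, so $P(x+tu)=P(x)$ by (3.1). Since also $u^{\mathrm T}(P(x)+q)=0$, the last claim follows. □

## 4 Bounds for the solutions

In this section, we split a solution into a part in $S$ and a remainder, and estimate both. Let $Y$ be the set of vectors $y\ge0$ whose support does not contain the support of any nonzero vector of $S$. It is a finite union of faces of $\mathbb R^n_+$, and $Y\cap S=\{0\}$. Hence
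$$\lambda=\min\big(\{1\}\cup\{y^{\mathrm T}By:y\in Y,\ \|y\|=1\}\big)>0.$$
Put $L=(\kappa/\lambda)^m$.

Every $x\ge0$ can be written as
$$x=y+\sum_{j\in E}t_ju^j,\qquad y\in Y,\quad E\subseteq\{1,\dots,N\},\quad t_j>0. \tag{4.1}$$
Indeed, if $x\notin Y$, choose a nonzero vector of $S$ supported within the support of $x$, and subtract its largest multiple that preserves nonnegativity. The support shrinks, so this procedure ends after at most $n$ steps.

Write $g_j=g_{u^j}$. By (3.1) and the linearity of $g_u$ in $u$,
$$P(x)=P(y)+\sum_{j\in E}t_j\nabla g_j(y). \tag{4.2}$$
If $x\in\mathrm{SOL}(\mathcal A,q)$, then $P(x)+q$ is orthogonal to each summand of (4.1). Together with Lemma 3.2(a), this gives
$$g_j(y)=g_j(x)=q^{\mathrm T}u^j,\qquad j\in E. \tag{4.3}$$

**Lemma 4.1.** *If $y\in Y\cap\mathrm{SOL}(\mathcal A,r)$, then $\|y\|\le L\|r\|^{1/d}$.*

*Proof.* If $r=0$, then $y\in Y\cap S=\{0\}$. By (2.1), we may therefore assume that $\|r\|=1$. Put $T=\|y\|^{1/m}$. We must show that $T\le\kappa/\lambda$, and we may assume that $T\ge\sqrt n$.

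Let $v=y/\|y\|$, fix $z\in[0,1]^n$, and set $\varphi(t)=v^{\mathrm T}P(z+tv)$. This polynomial is nondecreasing on $[0,\infty)$, and $\varphi(0)\ge-\alpha n^{d/2}$. The point $\xi=z+Tv\ge0$ satisfies $\|\xi\|\le2T$ and
$$(\xi-y)^{\mathrm T}(P(\xi)+r)\ge(\xi-y)^{\mathrm T}(P(y)+r)\ge0.$$
Consequently,
$$T^m\varphi(T)=y^{\mathrm T}P(\xi)\le\xi^{\mathrm T}P(\xi)+(\xi-y)^{\mathrm T}r\le\alpha(2T)^m+2T+T^m,$$
so $\varphi(T)\le2^m\alpha+3$. By Lemma 2.5,
$$v^{\mathrm T}H(z)v=\varphi'(0)\le\frac{d^2(2^m\alpha+3+\alpha n^{d/2})}{T}\le\frac\kappa T.$$
Integration over $z$ gives $\lambda\le v^{\mathrm T}Bv\le\kappa/T$. □

The next lemma is the central estimate.

**Lemma 4.2.** *Let $x\in\mathrm{SOL}(\mathcal A,q)$ have the form* (4.1). *Let $\sigma>0$ and $0<\delta\le1$. If $\|q\|\le\sigma$ and $q^{\mathrm T}u^j\ge\delta\sigma$ for all $j\in E$, then*
$$\|x\|\le L^3\sigma^{1/d}\delta^{-\beta}.$$

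*Proof.* By (2.1), we may take $\sigma=1$. Complementarity, (4.2) and Euler's identity give
$$0=y^{\mathrm T}(P(x)+q)=y^{\mathrm T}P(y)+d\sum_{j\in E}t_jg_j(y)+q^{\mathrm T}y.$$
Since $y^{\mathrm T}P(y)\ge0$ and $d\ge2$, we obtain
$$\sum_{j\in E}t_jg_j(y)\le\tfrac12\|y\|. \tag{4.4}$$

Put $r=q+\sum_{j\in E}t_j\nabla g_j(y)$. Then $P(y)+r=P(x)+q$, so $y\in\mathrm{SOL}(\mathcal A,r)$. By (4.3), $g_j(y)\ge\delta$ for $j\in E$. Lemma 3.2(b) and (4.4) now yield
$$\|r\|\le1+\kappa\sum_{j\in E}t_jg_j(y)^{1-1/d}\le1+\tfrac12\kappa\,\delta^{-1/d}\|y\|.$$
If $\|y\|\ge1$, the right-hand side is at most $\kappa\delta^{-1/d}\|y\|$, and Lemma 4.1 gives $\|y\|^{d-1}\le\kappa L^d\delta^{-1/d}$. Hence
$$\|y\|\le\kappa L^2\delta^{-1/(d(d-1))},$$
and this also holds if $\|y\|<1$. Finally, (4.4) gives $\sum_{j\in E}t_j\le\|y\|/\delta$. Thus $\|x\|\le2\|y\|/\delta\le2\kappa L^2\delta^{-\beta}$, and $2\kappa\le L$. □

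For $q\in\mathbb R^n$, define
$$\delta(q)=\min\Big(\{1\}\cup\Big\{\frac{q^{\mathrm T}u^j}{\|q\|}:\ q^{\mathrm T}u^j>0,\ b^{\mathrm T}u^j<0\Big\}\Big),\qquad R(q)=L^3\|q\|^{1/d}\,\delta(q)^{-\beta}.$$
The condition number $1/\delta(q)$ is finite for every $q$, including boundary points of $K$. For nonzero $q\in\operatorname{int}K$, (2.2) gives $\delta(q)\ge\min\{1,\operatorname{dist}(q,\partial K)/\|q\|\}$.

**Theorem 4.3.** *Let $\mathcal A\in\mathbb R^{[m,n]}$ be monotone, with $m\ge3$. For every $q\in D$,*
$$\mathrm{SOL}(\mathcal A,q)=\{x\in\mathrm{SOL}(\mathcal A,q):\|x\|\le R(q)\}+S_q.$$

*Proof.* The inclusion "$\supseteq$" follows from Lemma 3.3, and the case $q=0$ follows from Lemma 3.1.

Let $q\ne0$, and write a solution in the form (4.1). Delete the terms with $u^j\in S_q$. By Lemma 3.3, the remaining vector is still a solution. For each remaining index, (4.3) gives $g_j(y)=q^{\mathrm T}u^j>0$, so $b^{\mathrm T}u^j<0$ by (3.3). Hence $q^{\mathrm T}u^j\ge\delta(q)\|q\|$, and Lemma 4.2 applies with $\sigma=\|q\|$. □

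Example 6.2 shows that the exponent $\beta$ cannot be lowered for any $m\ge3$ and $n\ge3$. Lemma 4.2 also lets us obtain a solution from a sequence of solutions of nearby problems, even when that sequence is unbounded.

**Lemma 4.4.** *Let $q^k\to q$ and $x^k\in\mathrm{SOL}(\mathcal A,q^k)$. Then $q\in D$ under either of the following conditions:*

(a) $g_u\equiv0$ *for all* $u\in S_q$;

(b) $\|x^k\|\,\|q^k-q\|^\gamma\to0$.

*Proof.* Since $q^k\in K$, we have $q\in K$. Write $x^k=y^k+\sum_{j\in E_k}t_j^ku^j$ as in (4.1), and put
$$Z_k=\{j\in E_k:q^{\mathrm T}u^j=0\},\qquad \tilde x^k=x^k-\sum_{j\in Z_k}t_j^ku^j,\qquad h^k=\sum_{j\in Z_k}t_j^k\nabla g_j(y^k).$$
By (4.2), $P(\tilde x^k)+h^k=P(x^k)$. Since $0\le\tilde x^k\le x^k$, it follows that
$$\tilde x^k\in\mathrm{SOL}(\mathcal A,q^k+h^k).$$

Under (a), $h^k=0$. Under (b), (4.3) gives $g_j(y^k)=(q^k-q)^{\mathrm T}u^j\le\|q^k-q\|$ for $j\in Z_k$. Also, $\sum_jt_j^k\le e^{\mathrm T}x^k\le\sqrt n\|x^k\|$. By Lemma 3.2(b),
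$$\|h^k\|\le\kappa\sqrt n\,\|x^k\|\,\|q^k-q\|^\gamma\to0.$$

In both cases $q^k+h^k\to q$. Each generator $u^j$ remaining in $\tilde x^k$ has $q^{\mathrm T}u^j>0$, and there are finitely many generators. Therefore Lemma 4.2 applies to $\tilde x^k$ for all large $k$, with $\sigma=\|q\|+1$ and a $\delta>0$ independent of $k$. Thus $\{\tilde x^k\}$ is bounded, and any accumulation point solves TCP$(\mathcal A,q)$. □

## 5 Solvability of monotone TCPs

In this section, we first give the criteria that require only linear programming, and then two criteria that apply to every $q$.

**Theorem 5.1.** *Let $\mathcal A\in\mathbb R^{[m,n]}$ be monotone, with $m\ge3$, and let $q\in\mathbb R^n$.*

(a) *$\mathrm{SOL}(\mathcal A,q)$ is nonempty and compact if and only if $Bp+q>0$ for some $p\in\mathbb R^n$. In that case every solution has norm at most $R(q)$.*

(b) *The closure of $D$ is $K$. If $q\notin K$, the problem is infeasible.*

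(c) *The problem is solvable if*
$$Bp+\tau b+q\ge0\qquad\text{for some }p\in\mathbb R^n\text{ and }\tau>0. \tag{5.1}$$
*If $q\in K$ violates* (5.1), *there is a vector $q'\notin D$ with $u^{\mathrm T}q'=u^{\mathrm T}q$ for all $u\in S$. Hence the relative interior of a face of $K$ lies in $D$ if and only if its points satisfy* (5.1).

(d) *$D$ is closed if and only if $Bp+b\ge0$ for some $p\in\mathbb R^n$. In that case every $q\in K$ admits a solution of norm at most $L^3\|q\|^{1/d}$.*

*Proof.* (a) The linear condition says that $q\in\operatorname{int}K$. By Lemma 3.1, $K$ is the dual cone of $\mathrm{SOL}(\mathcal A,0)$, so Theorem 2.4 gives sufficiency. Conversely, if the solution set is nonempty and bounded, Lemma 3.3 gives $q\in K$ and $S_q=\{0\}$. Then $q\in\operatorname{int}K$ by (2.2). The bound follows from Theorem 4.3.

(b) By (a), $\operatorname{int}K\subseteq D$, and this interior contains $e$. By Lemma 3.3, feasibility implies $q\in K$.

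(c) We first show that (5.1) is equivalent to
$$q\in K\quad\text{and}\quad g_u\equiv0\ \text{ for all }u\in S_q. \tag{5.2}$$
If (5.1) holds, then $q^{\mathrm T}u\ge-\tau b^{\mathrm T}u$ on $S$, and (3.3) gives (5.2). If (5.2) holds, then for each $j$ either $q^{\mathrm T}u^j>0$ or $q^{\mathrm T}u^j=b^{\mathrm T}u^j=0$. Hence $q+\tau b\in K$ for small $\tau>0$, which is (5.1).

Suppose that (5.2) holds. The vectors $q^k=q+e/k$ lie in $\operatorname{int}K\subseteq D$, so $q\in D$ by Lemma 4.4(a).

Now suppose that $q\in K$ violates (5.2). Choose $u\in S_q$ and $z\ge0$ with $g_u(z)>0$, and choose $p$ with $q^0=Bp+q\ge0$. Put
$$q'=q^0-s\nabla g_u(z),$$
where $s>0$ is so large that $z^{\mathrm T}q'=z^{\mathrm T}q^0-s\,d\,g_u(z)<0$. By Lemma 3.2(a), $\nabla g_u(z)$ is orthogonal to $S$. So $q'$ and $q$ have the same inner products with $S$, and by (2.2) they lie in the relative interior of the same face of $K$.

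Assume that $x\in\mathrm{SOL}(\mathcal A,q')$. Lemma 3.3 gives $g_u(x)=0$, and then Lemma 3.2(a) gives $x^{\mathrm T}\nabla g_u(z)=0$. Complementarity becomes
$$x^{\mathrm T}P(x)+x^{\mathrm T}q^0=0.$$
Both terms are nonnegative, so $x^{\mathrm T}P(x)=0$, and $P(x)\le0$ by Lemma 3.1. Feasibility now gives $q'\ge-P(x)\ge0$, which contradicts $z^{\mathrm T}q'<0$.

(d) If $b\in K$, then every $q\in K$ satisfies (5.1) with $\tau=1$, so $D=K$. Moreover, $\delta(q)=1$, and Theorem 4.3 gives the bound. Conversely, if $D$ is closed, then $D=K$ by (b). By (c), the vector $q=0$ must satisfy (5.1), which means that $b\in K$. □

Theorem 2.3 corresponds to the case $K=\mathbb R^n$.

**Corollary 5.2.** *Let $\mathcal A\in\mathbb R^{[m,n]}$ be monotone, with $m\ge3$. Then $P(v)>0$ for some $v\ge0$ if and only if $Bp>0$ for some $p\in\mathbb R^n$. In that case, for every $q$, the solution set is nonempty, compact and contained in the ball of radius $L^3\|q\|^{1/d}$ about the origin.*

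*Proof.* If $v\ge0$ and $P(v)>0$, then Lemma 3.1(c) forces $S=\{0\}$. Thus $0\in\operatorname{int}K$, i.e., $Bp>0$ for some $p$. If $Bp>0$, then $K=\mathbb R^n$ and $S=\{0\}$, so Theorem 5.1(a) applies to all $q$ with $\delta(q)=1$. A solution $v$ for $q=-e$ satisfies $P(v)>0$. □

For the next theorem, let $X=[0,R(q)+1]^n$, and let $\bar x\in X$ be any point with
$$(z-\bar x)^{\mathrm T}(P(\bar x)+q)\ge0\qquad\text{for all }z\in X. \tag{5.3}$$
Such a point exists, since a continuous variational inequality on a nonempty compact convex set has a solution [5].

**Theorem 5.3.** *Let $\mathcal A\in\mathbb R^{[m,n]}$ be monotone, with $m\ge3$. For every $q\in\mathbb R^n$, the following are equivalent:*

(a) TCP$(\mathcal A,q)$ *is solvable;*

(b) *the point $\bar x$ is feasible for* TCP$(\mathcal A,q)$;

(c) *there are $q^k\to q$ and $x^k\in\mathrm{SOL}(\mathcal A,q^k)$ with $\|x^k\|\,\|q^k-q\|^{(m-2)/(m-1)}\to0$.*

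*Proof.* Constant sequences give (a)$\Rightarrow$(c), and Lemma 4.4(b) gives the converse.

Put $w=P(\bar x)+q$. If $w\ge0$, then $z=0$ in (5.3) gives $\bar x^{\mathrm T}w\le0$, so $\bar x$ is a solution. Conversely, if (a) holds, Theorem 4.3 provides a solution $x^*$ with $\|x^*\|\le R(q)$. Then $x^*+e^i\in X$ for each $i$. By (5.3) and monotonicity,
$$w_i\ge(\bar x-x^*)^{\mathrm T}w\ge(\bar x-x^*)^{\mathrm T}(P(x^*)+q)\ge0.$$
Thus (b) holds. □

To measure how solutions escape near an unsolvable problem, define
$$\rho_q(\varepsilon)=\inf\{\|x\|:x\in\mathrm{SOL}(\mathcal A,r),\ \|r-q\|\le\varepsilon\}.$$
If $q\in D$, then $\rho_q\le R(q)$. If $q\notin K$, then $\rho_q(\varepsilon)=\infty$ for small $\varepsilon$. The remaining case is as follows.

**Corollary 5.4.** *Let $\mathcal A\in\mathbb R^{[m,n]}$ be monotone, with $m\ge3$, and let $q\in K\setminus D$. There are $c_1,c_2>0$, depending on $\mathcal A$ and $q$, such that for all small $\varepsilon>0$,*
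$$c_1\,\varepsilon^{-\frac{m-2}{m-1}}\le\rho_q(\varepsilon)\le c_2\,\varepsilon^{-1-\frac1{(m-1)(m-2)}}.$$

*Proof.* If the lower bound failed, then $\varepsilon_k^\gamma\rho_q(\varepsilon_k)\to0$ for some sequence $\varepsilon_k\to0$. Condition (c) of Theorem 5.3 would hold, contradicting $q\notin D$.

For the upper bound, take $r=q+\varepsilon e/\sqrt n$ with $\varepsilon\le1$. Then $\|r\|\le\|q\|+1$ and $r^{\mathrm T}u^j\ge\varepsilon/\sqrt n$ for all $j$. So $r\in\operatorname{int}K$ and $\delta(r)\ge\varepsilon/(\sqrt n(\|q\|+1))$. Apply Theorem 5.1(a). □

**Theorem 5.5.** *Let $\mathcal A\in\mathbb R^{[m,n]}$ be monotone, with $m\ge3$ and $n\le2$. If* TCP$(\mathcal A,q)$ *is feasible, then it is solvable.*

*Proof.* Let $v$ be feasible, and suppose that $q\notin D$. Then $q\in K$ and (5.2) fails, so there is a vector $u\in S_q$ with $g_u\not\equiv0$. By Lemmas 3.1 and 3.3, $g_u(u)=g_u(v)=0$. By Lemma 3.2(a), $g_u$ vanishes on the span of $u$ and $v$, which is therefore a proper subspace of $\mathbb R^n$. Since $n\le2$ and $u\ne0$, the vector $v$ is a multiple of $u$. Hence $P(v)=0$ and $q\ge0$. But then $0$ is a solution, a contradiction. □

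**Remark 5.6.** Theorem 5.1 does not extend to general monotone NCPs. The nonhomogeneous map $(2x_1x_2-x_3,\,-x_1^2,\,x_1)^{\mathrm T}$ is monotone on $\mathbb R^3_+$. After adding $q$, feasibility requires $q_2\ge\min\{q_3,0\}^2$, and strict inequality gives strict feasibility and hence solvability [13]. So the closure of the set of solvable $q$ is not polyhedral.

The assumption $m\ge3$ is also needed. For $P(x)=(x_2,-x_1)^{\mathrm T}$ we have $B=0$, yet the problem with $q=(-1,1)^{\mathrm T}$ has the unique solution $(1,1)^{\mathrm T}$.

## 6 Examples

In this section, we show that the exponents and the dimension restriction above are optimal. We specify a tensor by its map $P$, since every homogeneous polynomial map of degree $d$ comes from a tensor of order $m$. Examples 6.1 and 6.2 work for every $m\ge3$. They extend to $n>3$ by setting $P_i(x)=x_i^d$ and $q_i=0$ for $i>3$.

**Example 6.1** (A feasible problem without solutions)**.** Let
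$$P(x)=\begin{pmatrix}(x_1+x_2)^d+d\,x_1^{d-1}x_3\\ (x_1+x_2)^d\\ -x_1^d\end{pmatrix},\qquad q=\begin{pmatrix}-1\\0\\0\end{pmatrix}.$$
For $x\ge0$ and $v\in\mathbb R^3$,
$$v^{\mathrm T}H(x)v=d(x_1+x_2)^{d-1}(v_1+v_2)^2+d(d-1)x_1^{d-2}x_3v_1^2\ge0,$$
so the tensor is monotone. The feasible points are the vectors $x\ge0$ with $x_1=0$ and $x_2\ge1$. At each of them, $x_2(P_2(x)+q_2)=x_2^m>0$. Thus the problem is feasible and has no solution.

In particular, the feasibility assumption mentioned in the abstract of [18] must be read as feasibility for all $q$, as in the theorem proved there.

**Example 6.2** (Optimality of the exponents)**.** Let
$$P(x)=\begin{pmatrix}d\,x_1^{d-1}x_3-x_2^d\\ d\,x_1x_2^{d-1}\\ -x_1^d\end{pmatrix}.$$
Then $H(x)=d(d-1)\operatorname{diag}(x_1^{d-2}x_3,\ x_1x_2^{d-2},\ 0)$. The tensor is monotone, $S=\mathbb R_+e^3$, $K=\{q:q_3\ge0\}$ and $b_3<0$.

First take $q=(0,-d,0)^{\mathrm T}\in K$, for which the problem is infeasible. If $\|r-q\|\le\varepsilon\le1$, every feasible point of TCP$(\mathcal A,r)$ satisfies
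$$x_1\le\varepsilon^{1/d},\qquad x_1x_2^{d-1}\ge\tfrac12,\qquad d\,x_1^{d-1}x_3\ge x_2^d-\varepsilon.$$
The first two inequalities give $x_2^d\ge\frac14\varepsilon^{-1/(d-1)}$. Since $\beta=\gamma+\frac1{d-1}$, the third gives
$$x_3\ge\frac1{8d}\,\varepsilon^{-\beta}\qquad\text{for small }\varepsilon.$$
So the upper rate in Corollary 5.4 is attained. Moreover, $r=(0,-d,\varepsilon)^{\mathrm T}$ lies in $D$, and $\delta(r)=\varepsilon/\|r\|$. Hence Theorem 4.3 fails with any exponent smaller than $\beta$, whatever constant replaces $L^3$.

Next take $q=(-d,0,0)^{\mathrm T}\in K$, for which the problem is again infeasible. The point $(\varepsilon^{1/d},0,\varepsilon^{-\gamma})^{\mathrm T}$ solves the problem with $r=(-d,0,\varepsilon)^{\mathrm T}$. So the lower rate in Corollary 5.4 is attained as well. In particular, convergence to zero in Theorem 5.3(c) cannot be relaxed to boundedness.

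The last example shows that, on faces where (5.1) fails, the set $D$ need not have any description by linear inequalities.

**Example 6.3** (An arbitrary form on the boundary)**.** Let $m\ge4$ be even, and let $h$ be any form of degree $d$ on $\mathbb R^k$. After a positive scaling, we may assume that $\|\nabla h(a)\|\le\|a\|^{d-1}$. For $h\ne0$, it suffices to divide by $d$ times the sum of the absolute values of its coefficients. For $x=(a,s,t)\in\mathbb R^k\times\mathbb R\times\mathbb R$ and $z=(a,s)$, let
$$P(x)=\begin{pmatrix}\|z\|^{d-1}a\\ \|z\|^{d-1}s+h(a)+d\,s^{d-1}t\\ -s^d\end{pmatrix}.$$
The Jacobian of $\|z\|^{d-1}z$ is symmetric and at least $\|z\|^{d-1}I$ in the semidefinite order. Hence, for $x\ge0$, the $z$-block of $H(x)$ is at least $\frac12\|z\|^{d-1}I$, while the last row and column vanish. The tensor is therefore monotone, and $S=\mathbb R_+e^{k+2}$.

Write $q=(c,\theta,\eta)$. By Theorem 5.1, the problem is solvable if $\eta>0$ and infeasible if $\eta<0$.

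Let $\eta=0$, so that feasibility forces $s=0$. Put $\psi(v)=h(v)/\|v\|^{d-1}$ and $\psi(0)=0$. The substitution $v=\|a\|^{d-1}a$ is a support-preserving bijection of $\mathbb R^k_+$, and $h(a)=\psi(v)$. Complementarity in the first block means that $v=(-c)_+$. Thus
$$\begin{aligned}\text{the problem is feasible}&\iff\psi(v)+\theta\ge0\ \text{ for some }v\ge(-c)_+,\\ \text{the problem is solvable}&\iff\psi((-c)_+)+\theta\ge0.\end{aligned} \tag{6.1}$$
In particular, for $v\ge0$ the vector $(-v,0,0)$ lies in $D$ if and only if $h(v)\ge0$.

The tests in Theorem 5.1 and Corollary 5.2 are linear programs. In contrast, Example 6.3 gives the following.

**Proposition 6.4.** *For rational monotone tensors of order four, it is NP-hard to decide whether* TCP$(\mathcal A,q)$ *is feasible for a given rational $q$. It is coNP-hard to decide whether feasibility implies solvability for all $q$.*

*Proof.* Deciding that a rational symmetric matrix $C$ is not copositive is NP-complete [14]. We may assume that the spectral norm of $C$ is at most one. We use Example 6.3 with $d=3$. The positive scaling of $h$ affects neither question below.

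For the first claim, take $h(v)=-(e^{\mathrm T}v)\,v^{\mathrm T}Cv$ and $q=(0,-1,0)$. By (6.1) and the positive homogeneity of $\psi$, the problem is feasible exactly when $C$ is not copositive.

For the second claim, (6.1) shows that feasibility implies solvability for all $q$ exactly when $\psi$ is nonincreasing in each variable on $\mathbb R^k_+$. Write $v=(v_0,w)$, put $M=I-C$, and take
$$h(v)=v_0\,w^{\mathrm T}Mw-\|v\|^2(v_0+2e^{\mathrm T}w).$$
Since $0\preceq M\preceq2I$, for nonzero $v\ge0$ we have
$$\frac{\partial\psi}{\partial w_i}\le\frac{4v_0\|w\|}{\|v\|^2}-2\le0,\qquad \frac{\partial\psi}{\partial v_0}=\frac{w^{\mathrm T}Mw\,(\|w\|^2-v_0^2)}{\|v\|^4}-1.$$
If $C$ is copositive, then $0\le w^{\mathrm T}Mw\le\|w\|^2$, so the last derivative is nonpositive. As $\psi$ is continuous at the origin, it is then nonincreasing. If $w^{\mathrm T}Cw<0$ for some $w\ge0$, that derivative is positive at $(0,w)$. Hence $\psi$ is nonincreasing exactly when $C$ is copositive. □

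## 7 Conclusions

For a tensor of order $m\ge3$ that is monotone on $\mathbb R^n_+$, the averages $B$ and $b$ determine when the solution set is nonempty and compact, which relatively open faces of $K$ consist of solvable vectors, and whether $D$ is closed. On the other faces, solvability need not be a linear condition and, for $n\ge3$, need not follow from feasibility. There it is characterized by Theorem 5.3.

The exponents $\frac{m-2}{m-1}$ and $1+\frac1{(m-1)(m-2)}$ are optimal for $n\ge3$. We have not optimized the constant $L$, and we leave open which intermediate growth rates of $\rho_q$ can occur.

## References

1. Ahmadi A A, Chaudhry A, Zhang J. Higher-order Newton methods with polynomial work per iteration. Adv Math, 2024, 452: 109808
2. Belousov E G, Klatte D. A Frank–Wolfe type theorem for convex polynomial programs. Comput Optim Appl, 2002, 22: 37–48
3. Borwein P, Erdélyi T. Polynomials and Polynomial Inequalities. New York: Springer, 1995
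4. Cottle R W, Pang J S, Stone R E. The Linear Complementarity Problem. Boston: Academic Press, 1992
5. Facchinei F, Pang J S. Finite-Dimensional Variational Inequalities and Complementarity Problems. New York: Springer, 2003
6. Gowda M S. Polynomial complementarity problems. Pac J Optim, 2017, 13: 227–241 (numbering as in arXiv:1609.05267)
7. Gowda M S, Pang J S. Some existence results for multivalued complementarity problems. Math Oper Res, 1992, 17: 657–669
8. Gowda M S, Sossa D. Weakly homogeneous variational inequalities and solvability of nonlinear equations over cones. Math Program, 2019, 177: 149–171
9. Hieu V T. Solution maps of polynomial variational inequalities. arXiv:1807.00321, 2018
10. Huang Z H, Qi L Q. Tensor complementarity problems—part I: Basic theory. J Optim Theory Appl, 2019, 183: 1–23
11. Ma X X, Zheng M M, Huang Z H. A note on the nonemptiness and compactness of solution sets of weakly homogeneous variational inequalities. SIAM J Optim, 2020, 30: 132–148
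12. Megiddo N. A monotone complementarity problem with feasible solutions but no complementary solutions. Math Program, 1977, 12: 131–132
13. Moré J J. Classes of functions and feasibility conditions in nonlinear complementarity problems. Math Program, 1974, 6: 327–338
14. Murty K G, Kabadi S N. Some NP-complete problems in quadratic and nonlinear programming. Math Program, 1987, 39: 117–129
15. Slot L, Steurer D, Wiedmer M. Hesse's redemption: Efficient convex polynomial programming. arXiv:2511.03440, 2025
16. Song Y S, Qi L Q. Strictly semi-positive tensors and the boundedness of tensor complementarity problems. Optim Lett, 2017, 11: 1407–1426
17. Yu W, Ling C, He H J. On the properties of tensor complementarity problems. arXiv:1608.01735, 2016
18. Zhang L P, Sun D F, Luan Z T. Solvability of monotone tensor complementarity problems. Sci China Math, 2023, 66: 647–664
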